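# A simplex algorithm for classification that is efficient under every pivot rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Karnin solved large-margin classification with polylogarithmically many steps of the shadow vertex pivot rule. We obtain a polylogarithmic bound for *every* pivot rule that respects a feasibility tolerance, including Dantzig's rule, steepest edge and an adversary. We use the dual simplex method with a long-step ratio test, on a program in which each variable is repeated with slightly different costs. The argument extends to linear programs with no margin assumption. There, every such rule gives a weakly polynomial algorithm, and every such rule finds the exact optimal basis in smoothed polynomial time, for an arbitrary, unperturbed constraint matrix.

## 1 Introduction

A step of the simplex method consists of two decisions. The *pivot rule* selects an edge, and the *ratio test* decides how far to follow it. Theory has concentrated on the first decision. With the textbook ratio test, the classical pivot rules need superpolynomially many steps in the worst case. The general positive results, whether average-case, smoothed or based on a margin, concern the shadow vertex rule and its parametric relatives. They do not cover the rules that solvers normally use.

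Hazan and Karnin [HK12] approached the efficiency of the simplex method through linear classification. A margin $\lambda$ leaves room to project the data and add noise, after which the shadow vertex rule needs $\tilde O(\lambda^{-14}\log^{11}n)$ pivots. Their aim was to understand the simplex method itself, which raises a question: does the margin help only this one rule?

We show that it can be made to help all of them. We spend the margin on splitting each variable into copies with slightly different costs, and we use a ratio test that passes several breakpoints and prefers large pivot elements. Whichever edge is selected, a pivot then either doubles the determinant of the basis or substantially improves the objective. This dichotomy is deterministic and holds for every matrix, so it also gives polynomial bounds for general linear programs.

### 1.1 Related work

Superpolynomial lower bounds for pivot rules begin with Klee and Minty [KM72]; see also [AZ99, FHZ11]. Spielman and Teng [ST04] proved that a shadow vertex method has polynomial smoothed complexity, and a sequence of improvements led to $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$ pivots [BH25]. Kelner and Spielman [KS06] combined that rule with perturbation, restarts and rescaling to obtain a randomized weakly polynomial algorithm.

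The work closest to ours in aim is that of Bach, Black, Huiberts and Kafer [BBHK25]. They model the tolerances and bound perturbations of real solvers and leave the matrix unperturbed. Their analysis uses the shadow vertex rule and the textbook ratio test. Polynomial bounds for Dantzig's rule are known under structural assumptions, such as a bounded ratio between the positive entries of basic solutions [KM13]. We know of no earlier bound of our kind for arbitrary pivot rules and arbitrary matrices.

Our ingredients have precedents.

- Long steps appear in [BR73, Fou85], and the preference for large pivot elements in [Har73]. Dual simplex codes use both [Kob05], although our thresholds differ from theirs.
- Exchanges that double a determinant are used in [Knu85, AK08].
- Splitting a variable is a piecewise linear form of Huber smoothing [MN93], and is related to $\varepsilon$-descent in monotropic programming [Roc84].
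- The rescaling in Theorem 3 is Chubanov's [Chu15], and the nondegeneracy estimate in Theorem 4 adapts the isolation arguments of [BV06].
- The projection and box constraints in Algorithm 1 come from [HK12].

Faster algorithms for classification exist [CHW10, KOS26], and recent shadow bounds would also lower the exponents of [HK12]. Our contribution is the independence from the pivot rule.

## 2 Preliminaries

### 2.1 Linear classification

The input is $A_1,\dots,A_n\in\mathbb R^d$, with $n\ge2$, $\|A_i\|\le1$, and labels absorbed into the signs. A *separator* is a vector $x$ with $\langle A_i,x\rangle>0$ for all $i$. The *margin* of the instance is
$$\max_{\|x\|\le1}\min_i\langle A_i,x\rangle .$$
General linear programming reduces to finding a separator, with a margin that may be exponentially small in the input length [DV08].

### 2.2 Linear programming and pivot rules

We work with *boxed programs*
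$$\max\ \langle b,y\rangle\quad\text{s.t.}\quad \sum_{i=1}^N y_ia_i=c,\quad 0\le y_i\le1. \tag{1}$$
We always assume that (1) is feasible and that the $a_i$ span $\mathbb R^d$. The dual problem is to minimize
$$F(x)=\langle c,x\rangle+\sum_{i=1}^N (r_i(x))_+,\qquad r_i(x)=b_i-\langle a_i,x\rangle,$$
where $t_+=\max(t,0)$. The $r_i$ are the *reduced costs*. For $c=0$, the function $F$ is a hinge loss. If $y$ satisfies the equations in (1), then for every $x$,
$$F(x)=\langle b,y\rangle+\sum_i\big((r_i(x))_+-y_ir_i(x)\big). \tag{2}$$
For feasible $y$ the summands are nonnegative, so $F$ is bounded below.

A *basis* $B$ is a set of $d$ indices with linearly independent vectors. Write $\det(B)$ for the absolute value of their determinant. A *state* of the dual simplex method consists of a basis $B$ and two vectors:

- the point $x$ with $r_j(x)=0$ for $j\in B$;
- a solution $y$ of the equations in (1) such that each $i\notin B$ has either $y_i=1$ and $r_i(x)\ge0$, or $y_i=0$ and $r_i(x)\le0$.

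The *infeasibility* of $j\in B$ is $\rho_j=\operatorname{dist}(y_j,[0,1])$.

**Definition 1.** *Given a positive tolerance, a basic variable is* eligible *if its infeasibility is at least the tolerance. A* pivot rule *is any procedure that selects an eligible variable. It may depend on the entire input, the history, and all random choices of the algorithm.*

Dantzig's rule selects the largest $\rho_j$. Steepest edge, Devex, Bland's rule and random edge, applied to the eligible variables, are also pivot rules in this sense. A *pivot* is one exchange of the basis.

### 2.3 Statement of our results

All our algorithms use the ratio test of Section 4.3.

**Theorem 1.** *Suppose the margin is at least $\lambda>0$, and let $k=\lceil256\lambda^{-2}\ln(3n)\rceil$. With probability at least $1-2/k-3/n$, the following holds for all pivot rules simultaneously. Algorithm 1 stops after*
$$O\big(\lambda^{-6}\log^6(n/\lambda)\big)$$
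*pivots and returns a separator. In the $k$-dimensional projection used by the algorithm, the separator has margin $\Omega(\lambda/\sqrt{\log k})$. Excluding the time spent by the pivot rule, the running time is $nd\cdot\mathrm{poly}(\log n,1/\lambda)$.*

**General linear programs.** The next bound does not depend on the entries of the matrix or on its conditioning.

**Theorem 2.** *Consider a boxed program with $n$ variables, $d$ equations and $\|b\|_\infty\le1$. Let $\varepsilon,\sigma\in(0,1]$. Under every pivot rule, Algorithm 2 stops after*
$$O\!\left(\frac{dn^2}{\sigma\varepsilon^2}\log\frac{2n}{\varepsilon}\right)$$
*pivots. It returns $x$ and $\bar y\in[-\varepsilon,1+\varepsilon]^n$ with $\sum_i\bar y_ia_i=c$, such that*
$$r_i(x)\ge0\ \Rightarrow\ \bar y_i=1,\qquad r_i(x)<-\sigma\ \Rightarrow\ \bar y_i=0. \tag{3}$$
*At most $d$ coordinates of $\bar y$ lie outside $[0,1]$.*

These are the optimality conditions up to a primal tolerance $\varepsilon$ and a dual tolerance $\sigma$. We derive exact solutions from them in two ways. The first is an analogue of the Kelner–Spielman theorem for all pivot rules.

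**Theorem 3.** *For every pivot rule and every instance with margin $\lambda>0$, repeated calls to Algorithm 2, with one example rescaled between calls, find a separator in $O(n^3d^3\log n\,\log(2/\lambda))$ pivots. No randomness or knowledge of $\lambda$ is needed.*

**Smoothed analysis.** The second is an analogue of the Spielman–Teng theorem. It needs a single run, and only the costs and bounds are random.

**Theorem 4.** *Fix any $a_1,\dots,a_n$ spanning $\mathbb R^d$ and any $c=\sum_iy_i^\circ a_i$ with $y^\circ\in[0,1]^n$. Let $b_i\in[-1,1]$, $\ell_i\in[-1,0]$ and $u_i\in[1,2]$ be independent, with densities at most $\phi$. Consider*
$$\max\ \langle b,y\rangle\quad\text{s.t.}\quad \sum_i y_ia_i=c,\quad \ell\le y\le u. \tag{4}$$
*Given $\delta\in(0,1)$, rescale (4) to the unit box and run Algorithm 2 with suitable $\varepsilon=\sigma=1/\mathrm{poly}(n,\phi,1/\delta)$. It makes $\mathrm{poly}(n,\phi,1/\delta)$ pivots. With probability at least $1-\delta$, under all pivot rules simultaneously, it ends at the exact optimal basis of (4).*

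Section 6 shows that the soft-margin problem with many examples needs no splitting. It also shows that Dantzig's rule becomes exponential in Theorem 2 if we omit the splitting or use the textbook ratio test.

## 3 Our Techniques

Releasing a variable with infeasibility $\rho$ starts a line search on $F$ with slope $-\rho$. Each breakpoint raises the slope by the absolute value of its pivot element. The same number is the factor by which the determinant changes if we stop at that breakpoint.

Suppose the search meets a pivot element of size at least 2. Stopping there doubles the determinant, even if the step has length zero. Otherwise, the search must meet more than $\rho/4$ breakpoints before the slope is halved. If the breakpoints are spread out, this forces a long step and a large decrease of $F$. In this case we can also stop where the determinant loses only a polynomial factor. The decrease of $F$ bounds the number of pivots of the second kind, and the determinant then bounds the number of the first kind.

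To spread out the breakpoints, we replace each variable by $M$ copies with distinct costs. An infeasibility of $\varepsilon$ becomes one of $\varepsilon M$, while few breakpoints can be close to any one point. Evenly spaced costs give a bound polynomial in $n$. For classification we draw the costs from an exponential distribution. The number of nearby breakpoints is then controlled by the current loss, so the loss decreases geometrically and $n$ enters only through logarithms.

Dantzig's rule can simulate circuits on suitably designed programs [FS15], so it matters which reformulations are allowed. Splitting only repeats columns. Every basis matrix of the split program is a basis matrix of the program before splitting.

## 4 Tool Set

### 4.1 Dimension reduction and tail bounds

We use the Gaussian form of the Johnson–Lindenstrauss lemma; see [Wai19, Chapter 2]. If $G\in\mathbb R^{k\times d}$ has independent $\mathcal N(0,1/k)$ entries, then for fixed $v$ and $0<\eta<1$,
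$$\Pr\big[\,|\|Gv\|^2-\|v\|^2|>\eta\|v\|^2\big]\le2e^{-k\eta^2/8}. \tag{5}$$
A sum $X$ of independent indicators with mean $\mu$ satisfies [MU05, Chapter 4]
$$\Pr[X\le\mu/2]\le e^{-\mu/8},\qquad \Pr[X\ge R]\le2^{-R}\quad\text{for }R\ge6\mu. \tag{6}$$

### 4.2 The starting basis

Let $\Delta$ be the largest determinant of a basis. Call $B$ a *crash basis* if $\det(B)\ge d^{-d/2}\Delta$ and every $a_i$ is a combination of the basis vectors with coefficients in $[-2,2]$.

Such a basis is found as in [Knu85, AK08]. First choose $d$ vectors greedily, each as far as possible from the span of the previous ones. Let $h_1,\dots,h_d$ be these distances. In the resulting Gram–Schmidt coordinates, coordinate $l$ of every $a_i$ has absolute value at most $h_l$. Dividing coordinate $l$ by $h_l$ and applying Hadamard's inequality gives $\Delta\le d^{d/2}\prod_lh_l$. Next, while some coefficient exceeds 2 in absolute value, make the corresponding exchange. Each exchange more than doubles the determinant, so there are at most $(d/2)\log_2d$ of them.

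A *crash state* is a state whose basis is a crash basis. It satisfies $|r_i(x)|\le(2d+1)\|b\|_\infty$ for all $i$. Applying (2) with a feasible $y$ gives
$$F(x)-\min F\le\sum_i|r_i(x)|\le3dN\|b\|_\infty. \tag{7}$$

### 4.3 The long-step ratio test

Suppose the pivot rule selects $j\in B$, and put $\rho=\rho_j$. Define a direction $e$ by $\langle a_l,e\rangle=0$ for $l\in B\setminus\{j\}$ and
$$\langle a_j,e\rangle=\begin{cases}1&\text{if }y_j<0,\\-1&\text{if }y_j>1.\end{cases}$$
The *pivot element* of index $i$ is $\alpha_i=\langle a_i,e\rangle$. A nonbasic index is a *breakpoint* if $y_i=1$ and $\alpha_i>0$, or if $y_i=0$ and $\alpha_i<0$. Its position is $t_i=r_i(x)/\alpha_i\ge0$. By (2), for $t\ge0$,
$$F(x+te)=F(x)-\rho t+\sum_{i\text{ breakpoint}}|\alpha_i|\,(t-t_i)_+. \tag{8}$$

Number the breakpoints $1,2,\dots$ by increasing position, breaking ties arbitrarily. Let $p$ be the first index with $\sum_{l\le p}|\alpha_l|\ge\rho$. It exists because $F$ is bounded below. Breakpoints $1,\dots,p$ are the *candidates*, and $F(x+te)$ is nonincreasing on $[0,t_p]$.

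The textbook test stops at breakpoint 1, and exact line search stops at breakpoint $p$. We use the following test.

> **Ratio test.** If some candidate has $|\alpha_l|\ge2$, let $q$ be the last such candidate. We call this a *volume pivot*. Otherwise, let $q$ be the last candidate with $|\alpha_l|\ge\rho/(2p)$. We call this a *descent pivot*.

The second choice exists because the candidates have average $|\alpha_l|$ at least $\rho/p$.

We move to $x+t_qe$, replace $j$ by $q$ in the basis, and set $y_j$ to the bound it violated. We flip $y_l$ to $1-y_l$ for the breakpoints $l<q$ and recompute the basic variables. The result is again a state. By Cramer's rule, its basis $B'$ satisfies
$$\det(B')=|\alpha_q|\det(B). \tag{9}$$

## 5 Algorithm and Analysis

Below, $e_1,\dots,e_k$ are the coordinate vectors.

---

**Algorithm 1** Large-margin simplex with an arbitrary pivot rule

1. Input: an instance with margin at least $\lambda$. Set $k=\lceil256\lambda^{-2}\ln(3n)\rceil$, $D=k+1$ and $\beta=2\sqrt{(\ln k)/k}$.
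2. (Projection) Draw $G\in\mathbb R^{k\times d}$ as in Section 4.1.
3. (Margin and box) Form the following $m=n+2k$ *constraint vectors* in $\mathbb R^D$:
$$\Big(GA_i,\,-\frac\lambda2\Big)\quad(i\le n),\qquad \Big(\pm\frac{\lambda}{4\beta}e_j,\ \frac\lambda2\Big)\quad(j\le k).$$
4. (Splitting) Let $M$ be the least positive integer such that, with $N=mM$ and $\varepsilon=\lambda/(8D\ln N)$,
$$\varepsilon M\ge48(D+2)\log_2N. \tag{10}$$
Form (1) from $M$ copies of each constraint vector, with $c=0$ and independent exponential costs $b_i$ of mean 1.
5. (Simplex) Start from a crash state. While some constraint vector $a$ has $\langle a,x\rangle\le0$, make a pivot with tolerance $\varepsilon F(x)$.
6. Write $x=(w,\tau)$ and **return** $G^\top w$.

---

Here $M=\mathrm{poly}(\log n,1/\lambda)$, and hence $\log N=O(\log(n/\lambda))$. The box vectors span $\mathbb R^D$ and $y=0$ is feasible, so the standing assumptions hold.

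The first three lemmas apply to every boxed program.

**Lemma 5.** *Consider a pivot on a variable with infeasibility $\rho$.*

1. *A volume pivot at least doubles the determinant and does not increase $F$.*
2. *A descent pivot multiplies the determinant by at least $\rho/(2N)$ and does not increase $F$. If at most $\rho/4$ nonbasic indices have $|r_i(x)|\le v$, it decreases $F$ by at least $\rho v/4$.*

*Proof.* The claims on determinants and monotonicity follow from (8), (9) and $q\le p\le N$.

For the last claim, let $h$ be the first index with $\sum_{l\le h}|\alpha_l|\ge\rho/2$. Each candidate after $q$ has $|\alpha_l|<\rho/(2p)$, so these candidates contribute less than $\rho/2$ in total. Hence $h\le q$.

In a descent pivot every candidate has $|\alpha_l|<2$, so $h>\rho/4$. By assumption, some $l\le h$ therefore has $|r_l(x)|>v$. This gives $t_h\ge t_l>v/2$. By (8), the slope of $F$ is less than $-\rho/2$ on $(0,t_h)$ and is negative on $(t_h,t_q)$. The decrease is at least $\rho v/4$. $\square$

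**Lemma 6.** *Consider a finite sequence of pivots from a crash state, each on a variable with infeasibility at least $\rho_0$, where $0<\rho_0\le2N$. If it contains at most $g$ descent pivots, its length is at most*
$$g\log_2(4N/\rho_0)+(d/2)\log_2d.$$

*Proof.* Let $s$ be the number of volume pivots. No determinant exceeds $\Delta$, so Lemma 5 gives $2^s(\rho_0/2N)^g\le d^{d/2}$. Take logarithms and add $g$. $\square$

**Lemma 7.** *For every state and every point $x'$,*
$$F(x)-F(x')\le\sum_{j\in B}\rho_j|r_j(x')|.$$

*Proof.* Use (2) with the vector $y$ of the state. At $x$, every summand vanishes. At $x'$, the nonbasic summands are nonnegative, and the summand of $j\in B$ is at least $-\rho_j|r_j(x')|$. $\square$

We now turn to Algorithm 1. Call a basis *unfinished* if its point $x$ has $\langle a,x\rangle\le0$ for some constraint vector $a$.

**Lemma 8.** *With probability at least $1-2/k-1/n$, we have $\|GA_i\|\le2$ for all $i$, and there is a vector $z$ with $1\le\langle a,z\rangle\le4/\lambda$ for every constraint vector $a$.*

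*Proof.* Let $x^*$ be a unit vector with margin at least $\lambda$. Apply (5), with $\eta=\lambda/4$, to the $3n$ vectors $A_i$ and $A_i\pm x^*$. The total failure probability is at most $6n/(3n)^2\le1/n$. Outside this event $\|GA_i\|\le2$, and polarization gives
$$\langle GA_i,Gx^*\rangle\in[3\lambda/4,\ 1+\lambda/4].$$
The coordinates of $Gx^*$ are $\mathcal N(0,1/k)$. Hence $\|Gx^*\|_\infty\le\beta$, except with probability $2ke^{-k\beta^2/2}=2/k$. Every constraint vector then has inner product in $[\lambda/4,1]$ with $(Gx^*,1)$. Take $z=(4/\lambda)(Gx^*,1)$. $\square$

**Lemma 9.** *Fix $G$ and put $v=\varepsilon/432$. With probability at least $1-1/N$ over the costs, every unfinished basis satisfies*
$$F(x)\ge M/12,\qquad \#\{i\notin B:|r_i(x)|\le v\}\le\varepsilon F(x)/4.$$

*Proof.* Fix a basis $B$ and condition on its costs. This determines $x$ and leaves the other costs independent. Assume that $B$ is unfinished, and define
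$$\pi_i=\min\{1,e^{-\langle a_i,x\rangle}\},\qquad Q=\sum_{i\notin B}\pi_i.$$
Some constraint vector has $\pi_i=1$ for all its copies, and at most one of these is basic. Thus $Q\ge M-1\ge M/2$.

For $i\notin B$, the exponential distribution gives
$$\Pr[r_i(x)\ge1]\ge\pi_i/3,\qquad \Pr[|r_i(x)|\le v]\le2ve^v\pi_i\le3v\pi_i.$$
Let $Y$ and $X$ count the nonbasic indices satisfying these two events, respectively. Then $\mathbb EY\ge Q/3$ and $\mathbb EX\le\varepsilon Q/144$. By (6), we have $Y\ge Q/6$ and $X\le\varepsilon Q/24$, except with probability
$$e^{-Q/24}+2^{-\varepsilon Q/24}\le2\cdot2^{-\varepsilon M/48}\le2N^{-D-2}.$$
The last step uses (10). Since $F(x)\ge Y$, both claims follow for $B$. A union bound over at most $N^D$ bases completes the proof. $\square$

*Proof of Theorem 1.* Assume the conclusions of Lemmas 8 and 9, and assume that all costs are at most $L=2\ln N$. The last condition fails with probability at most $1/N$. These events have the claimed probability and do not involve the pivot rule.

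**An eligible variable exists.** At $x'=Lz$ we have $F(x')=0$ and $|r_i(x')|\le4L/\lambda$ for all $i$. Lemma 7 gives
$$\max_{j\in B}\rho_j\ge\frac{\lambda F(x)}{4DL}=\varepsilon F(x).$$

**Number of pivots.** Every pivot starts from an unfinished basis and has $\rho\ge\varepsilon F(x)$. By Lemmas 5 and 9, a descent pivot decreases $F$ by at least $\varepsilon^2F(x)/1728$. Initially $F\le3DNL$ by (7), and before each pivot $F\ge M/12\ge1$. So there are $O(\varepsilon^{-2}\log N)$ descent pivots.

Every pivot also has $\rho\ge\varepsilon M/12\ge1$. Lemma 6 therefore bounds the total number of pivots by
$$O(\varepsilon^{-2}\log^2N)=O(D^2\lambda^{-2}\log^4N)=O(\lambda^{-6}\log^6(n/\lambda)).$$

**Output.** At termination, the box vectors give $\tau>0$ and $\|w\|_\infty<2\beta\tau$. Hence $\|w\|<4\tau\sqrt{\ln k}$. The data vectors give
$$\langle A_i,G^\top w\rangle=\langle GA_i,w\rangle>\frac{\lambda\tau}2>\frac{\lambda\|w\|}{8\sqrt{\ln k}}.$$

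**Running time.** The projection takes $O(ndk)$ operations. The crash basis and each pivot take $n\cdot\mathrm{poly}(\log n,1/\lambda)$ operations. $\square$

### 5.1 General linear programs

---

**Algorithm 2** Split simplex with an arbitrary pivot rule

1. Input: a boxed program with $n$ variables and $\|b\|_\infty\le1$, and tolerances $\varepsilon,\sigma\in(0,1]$. Set $M=\lceil8n/\varepsilon\rceil$.
2. (Splitting) Replace variable $i$ by variables $y_{i,l}\in[0,1]$, for $l=1,\dots,M$, with vector $a_i$ and cost $b_i+\sigma l/M$. Replace $c$ by $Mc$.
3. (Simplex) Start from a crash state. Pivot with tolerance $\varepsilon M$ until no variable is eligible.
4. **Return** $x$, the averages $\bar y_i=\frac1M\sum_ly_{i,l}$, and the basis of original variables that have a basic copy.

---

*Proof of Theorem 2.* The split program is feasible and has $N=nM$ variables. Put $v=\varepsilon\sigma/(16n)$. The reduced costs of the copies of one variable are spaced $\sigma/M$ apart. At any point, the number of copies with reduced cost in $[-v,v]$ is therefore at most
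$$n(1+2vM/\sigma)=n+\varepsilon M/8\le\varepsilon M/4.$$
By Lemma 5, each descent pivot decreases the dual objective of the split program by at least $M\varepsilon^2\sigma/(64n)$. By (7), the total decrease is at most $6dnM$. So there are at most $384dn^2/(\sigma\varepsilon^2)$ descent pivots. Lemma 6, with $\rho_0=\varepsilon M$, gives the stated bound.

Each original variable has at most one basic copy, and at termination that copy has infeasibility below $\varepsilon M$. This proves the bounds on $\bar y$. If $r_i(x)\ge0$, all copies of $i$ have positive reduced cost, so they are nonbasic and equal to 1. If $r_i(x)<-\sigma$, they are nonbasic and equal to 0. This proves (3). $\square$

*Proof of Theorem 3.* Restrict to the span of the examples, so that they span $\mathbb R^d$, and initially put $a_i=A_i$. Fix a unit vector $z$ with margin $\lambda$. We maintain the invariant $\lambda\le\langle a_i,z\rangle\le1$ for all $i$.

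Run Algorithm 2 with $b=0$, $c=0$, $\sigma=1$ and $\varepsilon=1/(2d)$. If $x$ is a separator, stop. Otherwise choose $i$ with $\langle a_i,x\rangle\le0$. By (3), $\bar y_i=1$. We have $\sum_l\bar y_l\langle a_l,z\rangle=0$. At most $d$ terms of this sum are negative, and each is at least $-\varepsilon$. Hence
$$\langle a_i,z\rangle\le d\varepsilon=1/2.$$
Replace $a_i$ by $2a_i$ and repeat. This preserves both the invariant and the set of separators.

Each example is doubled at most $\log_2(1/\lambda)$ times. Thus there are at most $1+n\log_2(1/\lambda)$ calls, each making $O(d^3n^2\log n)$ pivots. $\square$

For Theorem 4 we show that the optimal basis of (4) is stable. Write $\theta=(b,\ell,u)\in\mathbb R^{3n}$. A *pattern* is a basis together with a choice of lower or upper bound for each nonbasic variable. For each $\theta$ it determines a pair $(x,y)$, affinely in $\theta$.

A pattern is *$\eta$-strict* if its basic variables lie at least $\eta$ inside their bounds, its variables at upper bounds have $r_i\ge\eta$, and its variables at lower bounds have $r_i\le-\eta$. It is *strict* if this holds for some $\eta>0$. By complementary slackness, a strict pattern gives the unique optimal primal–dual pair.

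**Lemma 10.** *Let $\eta=\delta/(32n^2\phi)$ and $s=\eta^3/(40n)$. With probability at least $1-\delta$, a single pattern is strict at all $\theta'$ with $\|\theta'-\theta\|_1\le s$.*

*Proof.* First consider any program (4) whose costs and bounds are independent with densities at most $\phi$. Almost surely no pattern has a zero nonbasic reduced cost or a basic variable on a bound. So if the program is feasible, it almost surely has a strict pattern. We bound the probability that this pattern is not $\eta$-strict.

Suppose $y_i=\ell_i$ and $-\eta<r_i<0$. Then $x$ is the unique dual optimum of the program in which $y_i$ is fixed to $\ell_i$. That optimum does not depend on $b_i$. Conditional on all other parameters, the event confines $b_i$ to an interval of length $\eta$, so it has probability at most $\phi\eta$.

Suppose instead that $j$ is basic and $u_j-\eta<y_j<u_j$. Then $y$ is the unique optimum of the program without the bound $u_j$. So this event also has probability at most $\phi\eta$. The two cases with the opposite bounds are symmetric. In total, the probability of being feasible without an $\eta$-strict pattern is at most $4n\phi\eta$.

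Apply this to $\theta$ and to the $6n$ *shifts* obtained by changing one coordinate by $\pm s$. Also require $\ell_i\le-2\eta$ and $u_i\ge1+2\eta$ for all $i$, which fails with probability at most $4n\phi\eta$. The total failure probability is at most $4n\phi\eta(6n+2)\le\delta$.

Outside this event, $y^\circ$ lies at least $\eta$ inside the bounds of each of the $6n+1$ programs, and each program has an $\eta$-strict pattern. Its optimal pair satisfies
$$\eta\sum_i|r_i|\le\sum_ir_i(y_i-y_i^\circ)=\langle b,y-y^\circ\rangle\le6n. \tag{11}$$

Compare the optimal solutions and reduced costs $(y,r)$ at $\theta$ and $(y',r')$ at a shift. Since $y$ and $y'$ satisfy the same equations,
$$\sum_i r_i(y_i-y_i')+\sum_i r_i'(y_i'-y_i)=\langle b-b',y-y'\rangle\le3s.$$
Every product on the left is nonnegative, except possibly the two that belong to a variable whose bound was shifted. By (11), each of those is at least $-6ns/\eta$.

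If the two patterns differ, some variable is at a bound in one solution and at least $\eta$ from the corresponding bound in the other. One of its products is then at least $\eta(\eta-s)\ge\eta^2/2$. This would give
$$\eta^2/2\le3s+12ns/\eta\le15ns/\eta=3\eta^2/8,$$
a contradiction. So one pattern is strict at all $6n$ shifts. Strictness is a system of strict affine inequalities in $\theta$, and the convex hull of the shifts is the required $\ell_1$ ball. $\square$

*Proof of Theorem 4.* Put $w_i=u_i-\ell_i\in[1,3]$, substitute $y_i=\ell_i+w_i\hat y_i$, and divide the objective by 3. This gives a boxed program with costs in $[-1,1]$. Run Algorithm 2 with $\varepsilon=\sigma=s/(9n)$. Theorem 2 gives the pivot bound.

Translate the output back to (4), obtaining $x$, $y$ and a basis $B$. Let $I$ be the set of indices whose reduced cost in the rescaled program lies in $[-\sigma,0)$. Then $B\subseteq I$. By (3), each variable outside $I$ is at the bound prescribed by the sign of its reduced cost.

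For each $i\in I$, change $b_i$ by at most $3\sigma$ to make $r_i(x)=0$, and move its bounds by at most $3\varepsilon$ to make $y_i$ feasible. The pair $(x,y)$ is exactly optimal for the resulting parameters $\theta'$, and $\|\theta'-\theta\|_1\le s$.

On the event of Lemma 10, the optimal pair at $\theta'$ is unique, and its reduced costs vanish exactly on the optimal basis of (4). They vanish on $B$, so $B$ is that basis. The signs of the other reduced costs give the correct bounds for the nonbasic variables. $\square$

## 6 Discussion

Once the breakpoints are spread out and the ratio test takes advantage of this, the pivot rule cannot cause superpolynomial behavior. We have not tried to optimize the exponents.

The results have three limitations. First, our walks take place in the split program, so they say nothing about the diameter of the original polytope. Second, the bound flips within a long step are not counted as pivots. This convention is needed for the polylogarithmic bound, whereas Theorems 2–4 remain polynomial if every flip is counted. Third, the proof uses our safeguard against small pivot elements. We do not know whether exact line search alone suffices.

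### 6.1 Soft margin SVM

When there are many examples and we only seek a small average hinge loss, the examples themselves supply enough breakpoints. It is then enough to perturb the costs. Let
$$H(x)=\frac1n\sum_i(1-\langle A_i,x\rangle)_+ .$$

**Theorem 11.** *Let $\varepsilon,\sigma\in(0,1]$. Suppose the examples span $\mathbb R^d$ and $\varepsilon n\ge4(d+1)\log_2n$; they need not be separable. Form (1) with $a_i=A_i$, $c=0$ and independent costs uniform in $[1,1+\sigma]$. Start from a crash state and pivot with tolerance $\varepsilon n$ until no variable is eligible. With probability at least $1-1/n$, every pivot rule stops after*
$$O\!\left(d\log d+\frac{d}{\sigma\varepsilon^2}\log\frac2\varepsilon\right)$$
*pivots, at a point $x$ with $H(x)\le H(x')+\sigma+\varepsilon d(2+\|x'\|)$ for all $x'$.*

*Proof.* Put $v=\varepsilon\sigma/48$. Fix a basis and condition on its costs. The number of nonbasic indices with $|r_i(x)|\le v$ has mean at most $\varepsilon n/24$. By (6), it exceeds $\varepsilon n/4$ with probability at most $n^{-d-1}$. Take a union bound over all bases.

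By Lemma 5, each descent pivot then decreases $F$ by at least $\varepsilon^2\sigma n/192$. By (7), the total decrease is at most $6dn$. Lemma 6 gives the pivot bound. The last claim follows from Lemma 7, the bound $|r_j(x')|\le2+\|x'\|$, and $H\le F/n\le H+\sigma$. $\square$

### 6.2 Both ingredients are needed

**Proposition 12.** *Let $d\ge2$ and $\varepsilon,\sigma\in(0,1/2]$. Suppose Algorithm 2 is run either without splitting, with tolerance $\varepsilon$, or with the textbook ratio test. In either case there are a program with $2d$ variables and a crash state from which Dantzig's rule, with least-index tie-breaking, makes at least $2^d-1$ pivots.*

*Proof.* We use a Klee–Minty cube. With $e_0=0$, take the variables in order of increasing $i$, with
$$a_i^-=e_i-e_{i-1},\quad b_i^-=0,\qquad a_i^+=-e_i-e_{i-1},\quad b_i^+=-3^{i-d}/2.$$
Let $c=-e_d$. The program is feasible because $c=a_d^++\sum_{i<d}a_i^-$. The vectors $a_i^-$ form a crash basis: their determinant is 1, Hadamard's inequality gives $\Delta\le2^{d/2}$, and $a_i^+=-a_i^--2\sum_{l<i}a_l^-$.

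With $x_0=0$, the region where all reduced costs are nonpositive is the cube
$$x_{i-1}\le x_i\le3^{i-d}/2-x_{i-1}\qquad(i=1,\dots,d).$$
At its vertices, all nonbasic variables are 0. Releasing a tight constraint at unit rate changes $x_d$ at rate $\pm1$. So a basic variable equals $-1$ if its edge increases $x_d$, and equals $1$ otherwise.

Without splitting, the eligible variables have $\rho=1$. The first breakpoint is the opposite constraint with the same index $i$, and it has $|\alpha|=1$. Our ratio test therefore stops there.

With splitting, first lower all the costs above by $\sigma$, so that the copies of highest cost define the same cube, and start from those copies. The basic variables now equal $-M$ or $M$, with infeasibilities $M$ and $M-1$. Dantzig's rule selects one equal to $-M$, and the textbook test stops at the next vertex of the cube.

In both cases the algorithm follows the least-index edge that increases $x_d$. It first maximizes $x_{d-1}$ on the lower facet, then moves to the upper facet, and then minimizes $x_{d-1}$. By induction, applied to both maximization and minimization, it visits all $2^d$ vertices. $\square$
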